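\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\Fa}{\mathcal{R}_N}
\newcommand{\PSPACE}{\mathbf{PSPACE}}
\newcommand{\NEXP}{\mathbf{NEXP}}
\newcommand{\coNEXP}{\mathbf{coNEXP}}
\newcommand{\GapDP}{\textnormal{\textsc{Gap-All-Sizes-DP}}}

\title{The Complexity of Approximately Verifying\\ Streaming Boolean Programs as Differentially Private\\ on Shuffled Datasets of Every Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
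We study the problem of verifying differential privacy for all dataset sizes at once. Our programs are arbitrary probabilistic while-programs with a fixed number of Boolean variables. They make one pass over the records, which arrive in uniformly random order. This includes every such program whose output distribution does not depend on the order. We show that one can decide whether a program is $(\eps,\delta)$-differentially private on all datasets or fails to be $(\eps,\delta+\gamma)$-differentially private, for any given gap $\gamma>0$. When the size of the record domain is given in unary, the problem is $\coNEXP$-complete, and it suffices to examine datasets of doubly exponential size. The problem becomes undecidable if either the gap or the random order is removed. Our main tool is a local limit theorem that holds uniformly for all machines with a given number of states.
\end{abstract}

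\section{Introduction}
Differential privacy~\cite{DMNS06} is a guarantee about every pair of neighboring datasets, however large. The general decision procedures for it fix the size of the dataset in advance. Barthe et al.~\cite{BCJSV20} proved decidability for a class of programs with finitely many inputs. Gaboardi, Nissim and Purser~\cite{GNP20} studied loop-free Boolean programs. Bun, Gaboardi and Glinskih~\cite{BGG22} added loops and proved that verification is $\PSPACE$-complete, again for inputs of one fixed length.

This restriction matters for the finite-precision implementations that Boolean programs are meant to model. An accumulator has a fixed width while the dataset does not, and some errors appear only after enough records have been read. Casacuberta et al.~\cite{CSVW22} found that overflow, rounding and the order of the records invalidate the privacy analysis of summation in widely used libraries. One ingredient of their repairs is to permute the records at random.

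We therefore consider programs that read a dataset of any size in one pass, using a fixed amount of memory. A dataset is a multiset, and its records are presented in uniformly random order. Our problem is the following.

\begin{quote}
{\bf Gap-All-Sizes-DP}: Given a streaming Boolean program and parameters $e^\eps$, $\delta$ and $\gamma>0$, decide whether the program is $(\eps,\delta)$-differentially private on datasets of all sizes, or is not $(\eps,\delta+\gamma)$-differentially private.
\end{quote}

There is good reason to expect undecidability. A streaming program is a probabilistic automaton, and the largest acceptance probability of such an automaton cannot even be approximated~\cite{CL89,MHC03}. Shuffling does not make the behavior converge as the dataset grows. The program can still count modulo many primes. It can also compare counts at different scales: a value that occurs $j$ times among $t$ records is likely to occur twice in a row only when $j$ is at least of order $\sqrt t$.

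\subsection*{Our contributions}
We show that the problem is decidable, with no restriction on the code of the program, and we determine its complexity.

\begin{theorem}\label{thm:main}
For streaming Boolean programs on shuffled datasets, with the size of the record domain in unary and $e^\eps,\delta,\gamma$ in binary, $\GapDP$ is $\coNEXP$-complete. Hardness holds already for one-bit records and programs whose output distribution is independent of the order.
\end{theorem}

The upper bound has two parts. The first is a local limit theorem. If a value occurs many times, we can replace its exact count by a Poisson count, provided that we add one correction term for each fraction whose denominator is at most the number $N$ of memory states. Here ``many'' means polynomially many in $N$, and no mixing or aperiodicity assumption is needed.

The second part is a cutoff theorem. With Poisson counts the program becomes a continuous-time Markov chain whose rates are the counts. We approximate its behavior, uniformly in the rates, by ratios of polynomials with nonnegative coefficients. Such a ratio depends only on the relative sizes of its monomials. Linear programming then produces bounded counts that preserve these relative sizes.

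In summary:
\begin{enumerate}
\item We prove a uniform local limit theorem for finite-state machines (Section~\ref{sec:poisson}).
\item For a record domain of unary size, we show that the output distributions on any two neighboring datasets are approximately reproduced on neighboring datasets of doubly exponential size. This gives a $\coNEXP$ algorithm. For order-invariant programs the algorithm also handles exponentially large domains (Section~\ref{sec:algorithm}).
\item We prove $\coNEXP$-hardness, and show that datasets of doubly exponential size are sometimes needed (Section~\ref{sec:hard}).
\item We obtain the same complexity for gap versions of pure and R\'enyi differential privacy, provided that the nonzero output probabilities have a given lower bound and the same support on all datasets (Section~\ref{sec:other}).
\item We show that verification is undecidable without the gap, and also without the random order (Section~\ref{sec:undec}).
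\end{enumerate}
The first two items are the main contribution. The lower bounds adapt known constructions.

\section{Related work}
\paragraph*{Deciding differential privacy.}
Besides the results for fixed input size~\cite{BCJSV20,GNP20,BGG22}, the closest work is that of Chadha et al.~\cite{CSV21,CSVB23}. They decide privacy on unbounded input streams for automata that compare noisy queries with stored noisy thresholds. Their model has real inputs and output streams, which ours does not. It allows only special operations, and the question decided is whether the privacy loss is bounded by some multiple of the noise parameter. We allow arbitrary finite-memory code and approximate the optimal $\delta$ itself. Chistikov et al.~\cite{CMP19} approximate $\delta$ for labelled Markov chains, where the output is unbounded but the secret is one of finitely many initial states. Susag and Hsu~\cite{SH26} verify privacy for programs with floating-point arithmetic. To our knowledge, no earlier procedure covers all finite-memory programs on shuffled datasets of all sizes.

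\paragraph*{Probabilistic automata.}
Gap emptiness is undecidable in general~\cite{CL89,MHC03}. It is decidable for one-letter alphabets~\cite{CKV14} and for polynomially ambiguous automata~\cite{DJLMPW18}. Our algorithm leaves the automaton unrestricted and averages over the order of the letters. Bell~\cite{Bell22} used Hilbert's tenth problem to show that exact emptiness is undecidable even for commuting matrices, and Theorem~\ref{thm:exact} follows that approach. Our hardness proof stores a witness in the residues of one integer. This idea is due to Stockmeyer and Meyer~\cite{SM73}, and it also underlies the lower bound for the unary big-O problem~\cite{CKMP22}.

\paragraph*{Bounded memory on random inputs.}
Passing between exact and Poisson counts is a classical technique~\cite{JS98}. What we need is an error bound that depends on the machine only through its number of states. A related question is the coin problem, for which Braverman, Garg and Woodruff~\cite{BGW20} proved memory lower bounds and Braverman, Garg and Zamir~\cite{BGZ21} identified the critical exponent $1/3$. Lemma~\ref{lem:variation} is a form of that phenomenon. We prove it directly, using a probability-weighted version of the pairwise potential of Braverman et al.~\cite{BRRY14}. Cutting a stream into pieces and studying their Fourier coefficients also appears in work on linear sketches~\cite{HLY19}.

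\section{Preliminaries}
We write $[k]=\{1,\dots,k\}$ and $\chi(x)=e^{2\pi\ii x}$. The distance from $x$ to the nearest integer is $\langle x\rangle$, and we use the inequality $\cos 2\pi x\le 1-8\langle x\rangle^2$. For a complex matrix, $\|A\|=\max_s\sum_{s'}|A(s,s')|$. This norm is submultiplicative and equals $1$ on stochastic matrices.

\subsection{Streaming Boolean Programs}
We take the commands of the language BPWhile~\cite{BGG22} and add one pass over the data:
\begin{align*}
b &::= {\tt true}\mid{\tt false}\mid{\tt random}\mid x\mid b\land b\mid b\lor b\mid\ !b\\
c &::= {\tt skip}\mid x:=b\mid c;c\mid {\tt if}\ b\ {\tt then}\ c\ {\tt else}\ c\mid{\tt while}\ b\ {\tt then}\ c\\
C &::= c;\ {\tt for}\ \vec r\ {\tt in\ data\ do}\ \{c\};\ c;\ {\tt return}(x,\dots,x)
\end{align*}
The expression {\tt random} is a fair coin, and variables are initially false. The read-only block $\vec r$ holds the current record, an element of the \emph{record domain} $[k]$. As in~\cite{BGG22}, non-termination is an observable outcome $\bot$.

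Commands of polynomial size can simulate any polynomial-space computation, and they can sample rational probabilities exactly by rejection. A typical program in this language adds the records into a wrapping, saturating or floating-point accumulator and then adds noise. In the last two cases the result can depend on the order of the records.

\subsection{Programs as Stochastic Matrices}
Let $C$ have $v\ge1$ variables. Its \emph{states} are the $2^v$ memories together with an absorbing state for divergence, so there are $N=2^v+1\ge3$ of them. The first command defines a distribution $\pi_0$ on states. The loop body defines a stochastic matrix $M_a$ for each $a\in[k]$. The last command defines a stochastic matrix $O$ from states to outcomes. All entries are hitting probabilities in a Markov chain of exponential size, so they are rational and can be computed in exponential time by solving linear systems. From now on $b$ denotes a bound on their bit length, which is at most exponential in the size of $C$.

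On a word $w=a_1\cdots a_t$ the output distribution is $\pi_0M_wO$, where $M_w=M_{a_1}\cdots M_{a_t}$. A \emph{dataset} is a histogram $n\in\mathbb N^k$, of size $|n|=\sum_an_a$.

\begin{definition}
Let $F(n)$ be the average of $M_w$ over all words $w$ with histogram $n$. The output distribution of $C$ on the shuffled dataset $n$ is $C(n)=\pi_0F(n)O$. The program is \emph{order-invariant} if $\pi_0M_wO$ depends only on the histogram of $w$.
\end{definition}

For an order-invariant program, shuffling changes nothing.

\subsection{Differential Privacy}
Let $\ee_1,\dots,\ee_k$ be the unit vectors and let $\ee_0=0$. Neighboring datasets have the form $h+\ee_a$ and $h+\ee_{a'}$ with $h\in\mathbb N^k$. Taking $a,a'\in[k]$ models the replacement of a record. Taking exactly one of them to be $0$ models insertion or deletion. All our results hold under either convention.

\begin{definition}
A program $C$ is $(\eps,\delta)$-differentially private, or $(\eps,\delta)$-DP, if for all neighboring datasets $n,n'$ of any size,
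\[
\Delta_\eps(C(n),C(n'))\le\delta,\qquad\text{where }\ \Delta_\eps(p,p')=\sum_o\max(p(o)-e^\eps p'(o),0).
\]
\end{definition}

This is the pointwise form of the usual definition. If $p$ and $p'$ each move by at most $\eta$ in $\ell_1$, then $\Delta_\eps$ moves by at most $(1+e^\eps)\eta$.

\begin{definition}
An instance of $\GapDP$ consists of a program $C$, the number $k$ in unary, and rationals $e^\eps\ge1$, $\delta\ge0$ and $\gamma\in(0,1]$ in binary. It is a yes-instance if $C$ is $(\eps,\delta)$-DP, and a no-instance if $C$ is not $(\eps,\delta+\gamma)$-DP.
\end{definition}

A promise problem is in $\coNEXP$ if some nondeterministic exponential-time machine accepts every no-instance and rejects every yes-instance.

\section{From Exact Counts to Poisson Counts}\label{sec:poisson}
We can shuffle a dataset by giving each record an independent uniform arrival time in $[0,1]$. We first study the records of one value, with the arrival times of all other records held fixed.

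A \emph{schedule} is a finite set of times in $(0,1)$, each labelled with a stochastic $N\times N$ matrix. Fix a schedule, a stochastic matrix $M$ and a rate $\lambda>0$. Draw a Poisson process of rate $\lambda$ on $(0,1]$ and label its points with $M$. For an interval $I$, let $K_I$ be the number of Poisson points in $I$. Let $W_I$ be the product, in time order, of the labels of all scheduled times and Poisson points in $I$. Define
\[
\Phi_I(\xi)=\E[\chi(K_I\xi)\,W_I].
\]
We omit the subscript when $I=(0,1]$.

These matrices have norm at most $1$, and by independence they multiply over consecutive intervals. If $I$ has length $\ell$ and contains no scheduled time, then
\begin{equation}\label{eq:exp}
\Phi_I(\xi)=\exp\big(\lambda\ell(\chi(\xi)M-\mathrm{Id})\big).
\end{equation}
Let $\Fa\subseteq\mathbb R/\mathbb Z$ be the set of fractions with denominator at most $N$. It has at most $N^2$ elements, and any two are at least $N^{-2}$ apart. We will show that $\Phi$ has a fixed shape near each point of $\Fa$ and is negligible elsewhere.

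\subsection{The Variation of a Finite-State Martingale}
Fix a start state, and let $\mu_t$ be the corresponding row of $\Phi_{(0,t]}(0)$. This is the distribution of the state at time $t$. The next lemma bounds how much the Poisson points move the expected value of a final payoff. The Cauchy--Schwarz inequality alone would give $\lambda^{1/2}$, and we need a smaller exponent.

\begin{lemma}\label{lem:variation}
Let $f$ be a complex column vector with entries of modulus at most $1$. Put $v_t=\Phi_{(t,1]}(0)f$ and $g_t(s)=\sum_{y}M(s,y)|v_t(y)-v_t(s)|$. Then
\[
\lambda\int_0^1\sum_s\mu_t(s)g_t(s)\,dt\le(\lambda N)^{1/3}.
\]
\end{lemma}
\begin{proof}
Let $\psi$ be a smooth convex function on $\mathbb C=\mathbb R^2$, and let $\Psi(t)=\sum_s\mu_t(s)\psi(v_t(s))$. At a scheduled time $\Psi$ does not decrease, by Jensen's inequality. Between scheduled times, \eqref{eq:exp} gives $\mu_t'=\lambda\mu_t(M-\mathrm{Id})$ and $v_t'=-\lambda(M-\mathrm{Id})v_t$. Hence
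\begin{equation}\label{eq:convex}
\Psi'(t)=\lambda\sum_{s,y}\mu_t(s)M(s,y)\Big[\psi(v_t(y))-\psi(v_t(s))-\nabla\psi(v_t(s))\cdot\big(v_t(y)-v_t(s)\big)\Big].
\end{equation}
Every bracket is nonnegative. For $\psi(z)=|z|^2$ the bracket is $|v_t(y)-v_t(s)|^2$, and $0\le\Psi\le1$. Therefore
\begin{equation}\label{eq:first}
\lambda\int_0^1\sum_s\mu_t(s)g_t(s)^2\,dt\le1.
\end{equation}

Now run two independent copies with the same schedule. They form a system of the same kind on pairs of states. Its rate is $2\lambda$, its matrix is $(M\otimes\mathrm{Id}+\mathrm{Id}\otimes M)/2$, and each scheduled matrix $A$ becomes $A\otimes A$. Take the payoff $f(s)-f(s')$. The distribution at time $t$ is then $\mu_t\otimes\mu_t$, and the value of the pair $(s,s')$ is $v_t(s)-v_t(s')$.

Apply~\eqref{eq:convex} to this system with $\psi(z)=\sqrt{|z|^2+\theta^2}$. The total increase of $\Psi$ is at most $2$. Keep only the terms that leave a diagonal pair $(s,s)$, where the value is $0$ and $\nabla\psi(0)=0$. Letting $\theta\to0$ gives
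\begin{equation}\label{eq:second}
2\lambda\int_0^1\sum_s\mu_t(s)^2g_t(s)\,dt\le2.
\end{equation}
Finally, write $\mu g=(\mu g^2)^{1/3}(\mu^2g)^{1/3}\cdot1$. The lemma follows from H\"older's inequality, using \eqref{eq:first}, \eqref{eq:second} and $\lambda\int_0^1\sum_s1\,dt=\lambda N$.
\end{proof}

\subsection{Two Fourier Estimates}
Let $\kappa(\varphi)=\E[\chi(K\varphi)]=\exp(\lambda(\chi(\varphi)-1))$.

\begin{lemma}\label{lem:major}
For every $\xi\in\Fa$ and every real $\varphi$,
\[
\|\Phi(\xi+\varphi)-\kappa(\varphi)\Phi(\xi)\|\le2\pi|\varphi|(\lambda N^2)^{1/3}.
\]
\end{lemma}
\begin{proof}
Fix a start state $s_0$ and a vector $f$ with entries of modulus at most $1$. Let $u_t$ be row $s_0$ of $\Phi_{(0,t]}(\xi+\varphi)$, so that $|u_t(s)|\le\mu_t(s)$. Let $v_t=\Phi_{(t,1]}(\xi)f$, and put
\[
H(t)=e^{\lambda(1-t)(\chi(\varphi)-1)}\,u_tv_t .
\]
The function $H$ is continuous, because at a scheduled time one matrix factor simply passes from $v_t$ to $u_t$. The difference $H(1)-H(0)$ is entry $s_0$ of $(\Phi(\xi+\varphi)-\kappa(\varphi)\Phi(\xi))f$. Between scheduled times, \eqref{eq:exp} gives
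\[
H'(t)=e^{\lambda(1-t)(\chi(\varphi)-1)}\,\lambda(\chi(\varphi)-1)\,u_t(\chi(\xi)M-\mathrm{Id})v_t .
\]
The exponential factor has modulus at most $1$, so
\[
|H(1)-H(0)|\le2\pi|\varphi|\cdot\lambda\int_0^1\sum_{s,y}\mu_t(s)M(s,y)\,|\chi(\xi)v_t(y)-v_t(s)|\,dt.
\]
Let $q\le N$ be the denominator of $\xi$. Extend the state with a counter $j$ of the Poisson points modulo $q$, and take the payoff $\chi(j\xi)f(s)$. The value of the state $(s,j)$ at time $t$ is $\chi(j\xi)v_t(s)$. Thus $\lambda$ times the last integral is exactly the quantity in Lemma~\ref{lem:variation} for the extended system, which has at most $N^2$ states.
\end{proof}

Away from $\Fa$, the phase $\chi(K\xi)$ takes too many well-separated values for $N$ states to track.

\begin{lemma}\label{lem:minor}
Let $\xi$ be real and let $\beta=\min_{1\le q\le N}\langle q\xi\rangle$. Then $\|\Phi(\xi)\|\le2\exp\big(-\lambda\beta^2/(512N^7)\big)$.
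\end{lemma}
\begin{proof}
We may assume $\beta>0$. We first find a positive integer $j\le1/\beta$ such that
\begin{equation}\label{eq:spread}
\langle ij\xi\rangle\ge\frac1{4N}\qquad\text{for }i=1,\dots,N.
\end{equation}
If $\beta\ge1/(4N)$, take $j=1$. Otherwise choose $q\le N$ with $\langle q\xi\rangle=\beta$, and take $j=q\lceil1/(4N\beta)\rceil$. Then $j\le1/(2\beta)$ and $\langle j\xi\rangle\in[1/(4N),1/(2N)]$, which gives~\eqref{eq:spread}.

Let $I$ be an interval with $\E K_I=16N^4/\beta^2$, and fix a state $s$. Choose real numbers $\alpha_y$ with $\Phi_I(\xi)(s,y)=\chi(\alpha_y)|\Phi_I(\xi)(s,y)|$. Since $W_I$ is stochastic,
\[
\sum_y|\Phi_I(\xi)(s,y)|=\E\sum_yW_I(s,y)\cos2\pi(K_I\xi-\alpha_y)\le\E\max_y\cos2\pi(K_I\xi-\alpha_y).
\]
Call an integer $r$ \emph{far} if $\langle r\xi-\alpha_y\rangle\ge1/(8N)$ for all $N$ states $y$. By~\eqref{eq:spread} and the pigeonhole principle, at least one of $r,r+j,\dots,r+Nj$ is far, for every $r$.

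The Poisson distribution is unimodal. So the total variation distance between $K_I$ and $K_I+1$ is the largest atom of $K_I$, which is at most $(\E K_I)^{-1/2}=\beta/(4N^2)$. It follows that
\[
\Pr[K_I\text{ is far}]\ge\frac1{N+1}-\frac{Nj\beta}{4N^2}\ge\frac1{4N}.
\]
When $K_I$ is far, each cosine is at most $1-1/(8N^2)$. Hence $\|\Phi_I(\xi)\|\le1-1/(32N^3)$. The interval $(0,1]$ contains $\lfloor\lambda\beta^2/(16N^4)\rfloor$ disjoint intervals of this kind, and the lemma follows by submultiplicativity.
\end{proof}

\subsection{A Uniform Local Limit Theorem}
\begin{theorem}\label{thm:llt}
There is an absolute constant $c_0\ge1$ with the following property. Let $N\ge2$, let $\eta\in(0,1/2]$, and let the rate $\lambda$ be an integer $r\ge(N/\eta)^{c_0}$. Then for every schedule and every stochastic matrix $M$ on $N$ states,
\[
\Big\|\E[W\mid K=r]-\sum_{\xi\in\Fa}\chi(-r\xi)\Phi(\xi)\Big\|\le\eta .
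\]
\end{theorem}
\begin{proof}
Let $p=\Pr[K=r]$. By Stirling's formula, $p\ge1/(3\sqrt r)$. Fourier inversion gives
\[
p\cdot\E[W\mid K=r]=\int_{\mathbb R/\mathbb Z}\chi(-r\zeta)\Phi(\zeta)\,d\zeta,
\qquad
p=\int_{-1/2}^{1/2}\chi(-r\varphi)\kappa(\varphi)\,d\varphi .
\]
Put $\rho=r^{-11/24}$. For large $c_0$, the arcs of radius $\rho$ around the points of $\Fa$ are disjoint. We change the first integral in three steps.
\begin{enumerate}
\item We discard the points outside these arcs. There $\beta\ge\rho$ in Lemma~\ref{lem:minor}, so the error is at most $2\exp(-r^{1/12}/(512N^7))$.
\item On the arc around $\xi$ we replace $\Phi(\xi+\varphi)$ by $\kappa(\varphi)\Phi(\xi)$. By Lemma~\ref{lem:major}, the error per arc is at most $2\pi\rho^2(rN^2)^{1/3}=2\pi N^{2/3}r^{-7/12}$.
\item We extend each integral over $\varphi$ from $[-\rho,\rho]$ to $[-1/2,1/2]$. Since $|\kappa(\varphi)|\le e^{-8r\varphi^2}$ there, the error per arc is at most $\exp(-8r^{1/12})$.
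\end{enumerate}
The result is $p\sum_{\xi\in\Fa}\chi(-r\xi)\Phi(\xi)$. Divide by $p$ and use $e^{-x}\le7!/x^7$. The total error is $O(N^{51}r^{-1/12})$, which is at most $\eta$ when $c_0$ is large.
\end{proof}

Because the schedule is arbitrary, we can apply this theorem to one record value after another. Let $n\in\mathbb N^k$ and $S\subseteq[k]$. Let the counts $K_a$ be independent Poisson variables with means $n_a$ for $a\in S$, and let $K_a=n_a$ for $a\notin S$. Let $w$ be a uniformly random word with these counts. For $\xi\in\Fa^S$ put
\[
\Phi^{S,n}(\xi)=\E\Big[\chi\Big(\sum_{a\in S}K_a\xi_a\Big)M_w\Big],
\qquad n\cdot\xi=\sum_{a\in S}n_a\xi_a .
\]

\begin{corollary}\label{cor:poisson}
Let $\eta\in(0,1/2]$ and $T=\lceil(N^{2k+1}/\eta)^{c_0}\rceil$. If $n_a\ge T$ for all $a\in S$, then
\[
\Big\|F(n)-\sum_{\xi\in\Fa^S}\chi(-n\cdot\xi)\,\Phi^{S,n}(\xi)\Big\|\le\eta .
\]
\end{corollary}
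\begin{proof}
Let $S'\subset S$, $a\in S\setminus S'$ and $\xi'\in\Fa^{S'}$. Condition on the numbers and arrival times of all records with values other than $a$. Almost surely they form a schedule, and they fix the phase contributed by $S'$. A Poisson process conditioned to have $n_a$ points consists of $n_a$ independent uniform points. So Theorem~\ref{thm:llt}, averaged over the schedule, gives
\[
\Big\|\Phi^{S',n}(\xi')-\sum_{\xi_a\in\Fa}\chi(-n_a\xi_a)\,\Phi^{S'\cup\{a\},n}(\xi',\xi_a)\Big\|\le\eta N^{-2k}.
\]
Start from $\Phi^{\emptyset,n}=F(n)$ and add the elements of $S$ one at a time. This uses the inequality at most $\sum_{i<k}N^{2i}\le N^{2k}$ times.
\end{proof}

\section{$\coNEXP$ Algorithm for All Dataset Sizes}\label{sec:algorithm}
We first approximate $F(n)$ by an explicit formula. We use the formula both to evaluate $F$ on very large datasets and to bound the datasets that need to be examined.

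\subsection{Evaluating a Program on a Large Dataset}
A \emph{generator} is a real square matrix with nonnegative off-diagonal entries and zero row sums. The following bound does not depend on the size of the entries. We prove it in Appendix~\ref{app:erlang}.

\begin{lemma}\label{lem:erlang}
There is an absolute constant $c_1$ such that, for every generator $Q$ on $D\ge3$ states and every integer $m\ge1$, the matrix $R=(\mathrm{Id}-Q/m)^{-1}$ is stochastic and $\|e^Q-R^m\|\le c_1D^3m^{-1/4}$.
\end{lemma}

Fix $\eta\in(0,1/2]$, take $T$ from Corollary~\ref{cor:poisson}, and put
\[
D=N(T+2)^k,\qquad Z=N^{2k}(3T)^k,\qquad m=\lceil(c_1D^3Z/\eta)^4\rceil .
\]
These numbers are all $(N/\eta)^{O(k^2)}$. Call a set $S\subseteq[k]$ \emph{admissible} for $n$ if $n_a\ge T$ for $a\in S$ and $n_a\le T$ for $a\notin S$.

Given an admissible $S$ and $\xi\in\Fa^S$, we define a continuous-time Markov chain. Its states are pairs $(s,j)$, where $s$ is a program state and $j$ has one counter for each $a\in[k]$. For $a\in S$, the counter $j_a$ works modulo the denominator of $\xi_a$. For $a\notin S$, it ranges over $\{0,\dots,n_a+1\}$ and stays at $n_a+1$ once it gets there. For each $a$, at rate $n_a$, the state $s$ moves according to $M_a$ and $j_a$ is incremented.

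This chain has at most $D$ states. Let $Q_{\xi,n}$ be its generator, and let $R_{\xi,n}=(\mathrm{Id}-Q_{\xi,n}/m)^{-1}$. For a matrix $A$ indexed by its states, define the $N\times N$ matrix
\[
\Lambda_{\xi,n}(A)(s,s')=\frac1p\sum_{j:\ j_a=n_a\text{ for all }a\notin S}\chi(j\cdot\xi)\,A\big((s,0),(s',j)\big),
\]
where $p=\prod_{a\notin S}\Pr[\mathrm{Poisson}(n_a)=n_a]\ge(3T)^{-k}$. This map conditions on the counts outside $S$ being exact. Hence $\Phi^{S,n}(\xi)=\Lambda_{\xi,n}(e^{Q_{\xi,n}})$. It is linear and satisfies $\|\Lambda_{\xi,n}(A)\|\le(3T)^k\|A\|$. Corollary~\ref{cor:poisson} and Lemma~\ref{lem:erlang} now give
\begin{equation}\label{eq:formula}
\Big\|F(n)-\sum_{\xi\in\Fa^S}\chi(-n\cdot\xi)\,\Lambda_{\xi,n}(R_{\xi,n}^m)\Big\|\le\eta+Zc_1D^3m^{-1/4}\le2\eta .
\end{equation}

\begin{lemma}\label{lem:eval}
Given the matrices $M_a$ and a dataset $n$ in binary, one can compute a rational matrix within $3\eta$ of $F(n)$ in time polynomial in $b$, $\log(|n|+2)$ and $(N/\eta)^{k^2}$.
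\end{lemma}
\begin{proof}
Take $S=\{a:n_a\ge T\}$. The sum in~\eqref{eq:formula} has at most $N^{2k}$ terms. Each matrix $R_{\xi,n}^m$ can be computed exactly in time polynomial in $m$, $D$, $b$ and $\log(|n|+2)$. Approximate the roots of unity and $1/p$ so that the total additional error is at most $\eta$, and take real parts.
\end{proof}

\subsection{A Cutoff on the Size of the Dataset}
\begin{theorem}\label{thm:cutoff}
Let $M_1,\dots,M_k$ be stochastic matrices on $N\ge3$ states with rational entries of bit length at most $b$, and let $\eta\in(0,1/2]$. For every $h\in\mathbb N^k$ there is $h'\in\mathbb N^k$ with $\log(|h'|+2)\le b\,(N/\eta)^{O(k^3)}$ such that
\[
\|F(h+\ee_i)-F(h'+\ee_i)\|\le5\eta\qquad\text{for all }i\in\{0,\dots,k\}.
\]
\end{theorem}
\begin{proof}
Let $S=\{a:h_a\ge T\}$ and $L=N!$. If $S$ is empty, take $h'=h$. Otherwise we will choose $h'$ so that $h'_a=h_a$ outside $S$, while $h'_a\ge T$ and $h'_a\equiv h_a\pmod L$ on $S$.

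Write $n=h+\ee_i$ and $n'=h'+\ee_i$. The set $S$ is then admissible for both. The phases and the maps $\Lambda$ in~\eqref{eq:formula} are the same for $n$ and $n'$. Also $\|R^m-R'^m\|\le m\|R-R'\|$ for stochastic matrices. It therefore suffices to ensure that
\begin{equation}\label{eq:goal}
\|R_{\xi,n}-R_{\xi,n'}\|\le\frac{\eta}{mZ}\qquad\text{for all $\xi$ and $i$}.
\end{equation}

\emph{The form of $R$.} We use the matrix-forest theorem~\cite{CA02}. For a generator $Q$, give each arc $(x,y)$ with $x\ne y$ the weight $Q(x,y)/m$. Consider the spanning forests whose arcs point towards the roots, and weigh each forest by the product of its arc weights. The theorem says that $(\mathrm{Id}-Q/m)^{-1}(x,y)$ is the fraction of the total weight carried by forests in which the tree of $x$ has root $y$.

Fix $\xi$, $i$ and a row $x$. The arc weights are affine functions of $(n_a)_{a\in S}$ with nonnegative coefficients. Hence
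\begin{equation}\label{eq:forest}
R_{\xi,n}(x,y)=\frac{\sum_\alpha c_{y,\alpha}\,n^\alpha}{\sum_{y'}\sum_\alpha c_{y',\alpha}\,n^\alpha},
\qquad n^\alpha=\prod_{a\in S}n_a^{\alpha_a},
\end{equation}
where $\alpha$ ranges over $\{0,\dots,D\}^S$ and $c_{y,\alpha}\ge0$. The same coefficients serve for $n'$. The denominator has at most $J=D(D+1)^k$ terms.

Every nonzero coefficient is at least $(2^{-b}/m)^D$. Setting the rates in $S$ to $1$, and noting that a forest has at most one arc leaving each state, shows that every coefficient is at most $(1+kT)^D$. So the ratio of two nonzero coefficients is at most $U=(2^bm(1+kT))^D$.

\emph{The choice of $h'$.} Put
\[
\theta=\frac\eta{3mZJ},\qquad
\Gamma=\max\Big\{T,\ \frac{JU}\theta,\ \frac{kD(L+1)}\theta\Big\},\qquad
G=\ln\Gamma+kD .
\]
Let $z=(\ln h_a)_{a\in S}$. Impose the following constraints on $z'\in\mathbb R^S$, for all $\alpha\in\{-D,\dots,D\}^S$:
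\[
\alpha\cdot z'=\alpha\cdot z\quad\text{if }|\alpha\cdot z|\le G,
\qquad\qquad
\alpha\cdot z'\ge G\quad\text{if }\alpha\cdot z>G .
\]
This polyhedron contains $z$. The constraints for unit vectors place it in the nonnegative orthant, so it has a vertex $z'$. The constraints have integer coefficients of modulus at most $D$ and right-hand sides of modulus at most $G$. By Cramer's rule, $z'_a\le(kD)^kG$ for all $a\in S$.

If $z_a\le G$, then $z'_a=z_a$, and we set $h'_a=h_a$. Otherwise both $h_a$ and $e^{z'_a}$ are at least $\Gamma$, and we let $h'_a$ be the least integer that is at least $e^{z'_a}$ and congruent to $h_a$ modulo $L$. This choice does not depend on $\xi$, $i$ or $x$. Since $G\le b(N/\eta)^{O(k^2)}$, it satisfies the size bound.

\emph{Comparing monomials.} Write $\ln n_a=z_a+d_a$ and $\ln n'_a=z'_a+d'_a$. If $z_a\le G$, then $d_a=d'_a\in[0,1]$. Otherwise $0\le d_a,d'_a\le(L+1)/\Gamma\le\theta/(kD)$. The constraints for $\alpha$ and $-\alpha$ thus show that each $\alpha\in\{-D,\dots,D\}^S$ satisfies one of the following:
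\begin{enumerate}
\item[(a)] $n^\alpha$ and $n'^\alpha$ are within a factor $e^\theta$ of each other;
\item[(b)] both are at least $\Gamma$;
\item[(c)] both are at most $1/\Gamma$.
\end{enumerate}

Fix one nonzero term of the denominator in~\eqref{eq:forest}. Its share of the denominator is $1/V$, where $V\ge1$ is the sum of the ratios of all terms to the fixed term. Define $V'$ in the same way for $n'$.

If the monomial in some nonzero ratio is of type (b), then $V,V'\ge\Gamma/U\ge1/\theta$, so both shares are at most $\theta$. Otherwise each ratio either changes by a factor of at most $e^\theta$, or is at most $U/\Gamma\le\theta/J$ on both sides. Then $V'\le e^\theta V+\theta\le(1+3\theta)V$, and symmetrically $V\le(1+3\theta)V'$. In both cases $|1/V-1/V'|\le3\theta$.

Summing over the terms, the two rows differ by at most $3J\theta=\eta/(mZ)$ in $\ell_1$. This proves~\eqref{eq:goal}.
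\end{proof}

\subsection{The Algorithm}
\begin{theorem}\label{thm:upper}
$\GapDP$ is in $\coNEXP$.
\end{theorem}
\begin{proof}
Put $\eta=\gamma/(20(1+e^\eps))$. The following nondeterministic algorithm searches for a violation.
\begin{enumerate}
\item Compute $\pi_0$, the matrices $M_a$ and $O$.
\item Guess neighboring datasets $h'+\ee_a$ and $h'+\ee_{a'}$, with $h'$ written in binary and within the bound of Theorem~\ref{thm:cutoff}.
\item Estimate both output distributions by Lemma~\ref{lem:eval}.
\item Accept if the value of $\Delta_\eps$ on the estimates exceeds $\delta+\gamma/2$.
\end{enumerate}
The numbers $N$, $b$ and $1/\eta$ are at most exponential in the length of the instance, and $k$ is at most linear. So the running time is exponential.

On a yes-instance, every computed value is at most $\delta+3\eta(1+e^\eps)<\delta+\gamma/2$. On a no-instance, some neighbors $h+\ee_a$ and $h+\ee_{a'}$ have $\Delta_\eps>\delta+\gamma$. For the $h'$ given by Theorem~\ref{thm:cutoff}, the computed value exceeds $\delta+\gamma-8\eta(1+e^\eps)>\delta+\gamma/2$.
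\end{proof}

By trying all guesses and taking the largest computed value, we also obtain the least $\delta$ for which $C$ is $(\eps,\delta)$-DP, up to additive error $\gamma$.

If records are arbitrary bit strings of a given width, then $k$ is exponential. The algorithm still applies, at the cost of one more exponential. For order-invariant programs this cost can be avoided.

\begin{corollary}\label{cor:wide}
For programs that are promised to be order-invariant, $\GapDP$ remains in $\coNEXP$ when $k$ is given in binary.
\end{corollary}
\begin{proof}
Here $C(n)=\pi_0M_1^{n_1}\cdots M_k^{n_k}O$. Apply Theorem~\ref{thm:cutoff} and Lemma~\ref{lem:eval} to each matrix $M_a$ separately, with a one-element domain and accuracy $\eta/k$. We guess exponentially many counts, each with exponentially many bits. The cutoff contributes an error of at most $5\eta$, and the evaluation at most $(1+3\eta/k)^k-1\le4\eta$. Since $9\eta(1+e^\eps)<\gamma/2$, the same test is correct.
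\end{proof}

\section{$\coNEXP$-Hardness}\label{sec:hard}
A \emph{tester} is a streaming program with $k\ge2$ that terminates almost surely on every input and either accepts or rejects. We turn a tester into a program that leaks information when the tester accepts.

\begin{lemma}\label{lem:wrapper}
Fix $\eps_0>0$, $\eps\ge0$ and $\delta\in[0,1)$. There are a constant $\sigma\in(0,1/2)$ and a polynomial-time map from testers $A$ to programs $C$ with the following properties.
\begin{enumerate}
\item On any two datasets that $A$ accepts with probability at most $\sigma$, the output probabilities of $C$ are within a factor $e^{\eps_0}$.
\item If $A$ accepts some nonempty dataset with probability at least $1-\sigma$, then $C$ is not $(\eps,\delta)$-DP.
\end{enumerate}
The map preserves order-invariance. Both properties also hold when datasets are words that are read in the given order.
\end{lemma}
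\begin{proof}
Choose rationals $0<\sigma\le\beta$ with $(2+e^\eps)\beta<1-\delta$ and $1+3\sigma/\beta\le e^{\eps_0}$. The program $C$ runs $A$ and also tracks the parity of the number of records equal to $1$. With probability $\beta$ it outputs a uniform element of $\{0,1,*\}$. Otherwise it outputs the parity if $A$ accepts, and $*$ if $A$ rejects.

Each of the three outputs always has probability at least $\beta/3$. Between two datasets as in the first item, each probability changes by at most $\sigma$. This proves the first item.

On a dataset as in the second item, $C$ outputs the true parity with probability at least $1-2\beta$. This dataset has a neighbor with the opposite parity, on which the same output has probability $\beta/3$. Since $1-2\beta>\delta+e^\eps\beta/3$, privacy fails.
\end{proof}

\begin{theorem}\label{thm:hard}
Fix $\eps_0>0$, $\eps\ge\eps_0$ and $\delta\in[0,1)$. It is $\coNEXP$-hard to distinguish $(\eps_0,0)$-DP programs from programs that are not $(\eps,\delta)$-DP, even for order-invariant programs with $k=2$.
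\end{theorem}
\begin{proof}
Take $\sigma$ from Lemma~\ref{lem:wrapper}, and let $\mathcal L\in\NEXP$. We use probabilistically checkable proofs for $\NEXP$~\cite{BFL91} (see also~\cite[Chapter~11]{AB09}). There is a randomized polynomial-time verifier that, on input $x$, reads nonadaptively from a proof of length $2^\ell$, where $\ell=\poly(|x|)$. If $x\in\mathcal L$, it accepts some proof with probability $1$. Otherwise it accepts every proof with probability at most $\sigma$.

Let $p_i$ be the $i$-th prime. For $i\le2^\ell$ it has $O(\ell)$ bits and can be computed in polynomial space. We read a dataset $n$ as the proof whose $i$-th bit is $1$ exactly when $p_i$ divides $n_1$. Every proof arises in this way from some $n_1\ge1$.

Before the pass, the tester draws the coins of the verifier and computes $p_i$ for each queried position $i$. During the pass, it counts the records equal to $1$ modulo each of these primes. Afterwards it evaluates the decision of the verifier. This tester is order-invariant and can be constructed in polynomial time. By Lemma~\ref{lem:wrapper}, the resulting program is $(\eps_0,0)$-DP if $x\notin\mathcal L$, and is not $(\eps,\delta)$-DP if $x\in\mathcal L$.
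\end{proof}

In particular, $\GapDP$ is $\coNEXP$-hard for all fixed parameters with $\eps>0$ and $\delta+\gamma<1$. Together with Theorem~\ref{thm:upper}, this proves Theorem~\ref{thm:main}.

The same construction shows that the doubly exponential cutoff is necessary. Let the tester choose $i\in[2^\ell]$ uniformly and accept if $p_i$ divides $n_1+1$. It accepts some nonempty dataset with probability $1$. It accepts with probability more than $\sigma$ only if $n_1+1>2^{\sigma2^\ell}$. So a program of size $\poly(\ell)$ can satisfy $(\eps_0,0)$-privacy on all datasets of size at most $2^{\sigma2^\ell}-1$ and still fail to be $(\eps,\delta)$-DP.

\section{Other Notions of Privacy}\label{sec:other}
Theorem~\ref{thm:cutoff} preserves the two output distributions themselves, so it is not specific to $\Delta_\eps$. Pure and R\'enyi differential privacy~\cite{Mironov17} bound the divergences
\[
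D_\infty(p\|p')=\max_{o:\,p(o)>0}\ln\frac{p(o)}{p'(o)},\qquad
D_\alpha(p\|p')=\frac1{\alpha-1}\ln\sum_{o:\,p(o)>0}p(o)^\alpha p'(o)^{1-\alpha}.
\]
These are sensitive to arbitrarily small probabilities, so we need an assumption. Say that a program has \emph{floor} $\tau>0$ if each outcome has either probability $0$ on all datasets or probability at least $\tau$ on all datasets. An almost surely terminating program that ends by adding noise of full support has a floor.

\begin{corollary}
Consider instances consisting of a program with a promised floor $\tau$, the number $k$ in unary, an order $\alpha\in(1,\infty]$, a bound $\rho$ and a gap $\gamma>0$. The finite parameters $\tau,\alpha,\rho,\gamma$ are rationals in binary. It is $\coNEXP$-complete to decide whether $D_\alpha(C(n)\|C(n'))\le\rho$ for all neighboring shuffled datasets, or whether it exceeds $\rho+\gamma$ for some pair.
\end{corollary}
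\begin{proof}
Run the algorithm of Theorem~\ref{thm:upper} with $D_\alpha$ in place of $\Delta_\eps$ and with $8\eta<\tau/2$. The estimates identify the outcomes of probability zero, which we discard. For every other outcome, the logarithm of the probability is off by at most $\theta=16\eta/\tau$. This changes $D_\infty$ by at most $2\theta$, and $D_\alpha$ by at most $\theta(2\alpha-1)/(\alpha-1)$. An exponentially small $\eta$ makes this less than $\gamma/4$. The divergence of the estimates can be computed to within $\gamma/4$ in exponential time, and we compare it with $\rho+\gamma/2$.

For hardness, the programs in Theorem~\ref{thm:hard} have floor $\beta/3$. If such a program is $(\eps_0,0)$-DP, then $D_\alpha\le\eps_0$ on all neighbors. Conversely, a bound $D_\alpha\le\rho'$ on all neighbors implies $(\rho'+\frac{\ln2}{\alpha-1},\frac12)$-DP~\cite{Mironov17}. So for any fixed $\alpha$, $\rho>0$ and $\gamma$, we can apply Theorem~\ref{thm:hard} with $\eps_0=\rho$, $\eps=\rho+\gamma+\frac{\ln2}{\alpha-1}$ and $\delta=1/2$.
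\end{proof}

\section{Ordered Datasets and Exact Verification}\label{sec:undec}
Theorem~\ref{thm:main} relies on the random order and on the gap. We now show that neither can be dropped. In both statements the record domain is part of the input.

\begin{theorem}\label{thm:ordered}
Suppose that datasets are words that are read in the given order. For all fixed $0<\eps_0\le\eps$ and $\delta\in[0,1)$, no algorithm distinguishes $(\eps_0,0)$-DP programs from programs that are not $(\eps,\delta)$-DP.
\end{theorem}
\begin{proof}
For every fixed $\sigma\in(0,1/2)$, the following promise problem is undecidable~\cite{CL89,MHC03}: given a probabilistic automaton with rational transition probabilities, decide whether it accepts some word with probability at least $1-\sigma$ or accepts every word with probability at most $\sigma$. The empty word can be checked separately. Write the automaton as a tester and apply Lemma~\ref{lem:wrapper}.
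\end{proof}

\begin{theorem}\label{thm:exact}
It is undecidable whether an order-invariant streaming Boolean program is $(\ln3,0)$-DP.
\end{theorem}
\begin{proof}
It is undecidable whether an integer polynomial $P(n_1,\dots,n_d)$ has a root in $\mathbb N^d$~\cite{Mat93}. Given $P$, compute $\ell$ and integers $c_j$ such that
\[
1-2P(n)^2=\sum_{j\in\{0,\dots,\ell\}^d}c_j\prod_{a=1}^d\binom{n_a}{j_a},
\]
and let $B=4\max_j|c_j|$. We use the domain $[d+2]$.

The program selects each record with a value $a\le d$ independently with probability $1/2$. It counts the selected records of each value, saturating at $\ell+1$. It also tracks the parity of $n_{d+1}$. If the final vector of counters is $j$, it reports this parity correctly with probability $3/4+c_j/B\in[1/2,1]$, where $c_j=0$ if some counter is saturated. Otherwise it reports the opposite bit. The program is order-invariant, and it reports correctly with total probability
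\[
f(n)=\frac34+\frac{1-2P(n)^2}{B\,2^{n_1+\dots+n_d}}\ \ge\ \frac12 .
\]
If $P$ has no root, then all output probabilities lie in $[1/4,3/4]$, so the program is $(\ln3,0)$-DP. If $P$ has a root, then $f>3/4$ there. Take two neighbors whose first $d$ counts form this root and whose counts $n_{d+1}$ differ by one. Some output has likelihood ratio $f/(1-f)>3$ on this pair.
\end{proof}

\section{Conclusions and Future work}
For one-pass Boolean programs on shuffled data, approximate differential privacy can be verified for all dataset sizes up to any positive gap. With a record domain of unary size the problem is $\coNEXP$-complete, compared with $\PSPACE$-complete for inputs of one fixed length~\cite{BGG22}.

We leave three questions open. First, are the gap problems for pure and R\'enyi privacy decidable without a floor? This would require multiplicative control of vanishing probabilities. The related big-O problem on bounded languages is known to be decidable only under Schanuel's conjecture~\cite{CKMP22}. Second, what is the exact complexity for order-dependent programs with exponentially large record domains? Our bounds there differ by one exponential. Third, which natural classes of programs have cutoffs small enough for a fixed-size verifier to certify privacy for all sizes?

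\appendix
\section{Proof of Lemma~\ref{lem:erlang}}\label{app:erlang}
We have $R=\E[e^{XQ}]$ for an exponential variable $X$ with mean $1/m$. So $R$ is stochastic, and $R^m=\E[e^{YQ}]$, where $Y$ is a sum of $m$ independent copies of $X$. The variable $Y$ has mean $1$ and variance $1/m$, so $\E|Y-1|^{1/2}\le m^{-1/4}$. It is therefore enough to prove
\begin{equation}\label{eq:holder}
\|e^{tQ}-e^Q\|\le O(D^3)\,|t-1|^{1/2}\qquad\text{for all }t\ge0 .
\end{equation}

Dmitriev and Dynkin~\cite{DD46} proved that every eigenvalue $\zeta$ of a stochastic matrix on $D\ge3$ states satisfies $|\operatorname{Im}\zeta|\le(1-\operatorname{Re}\zeta)\cot(\pi/D)$. Apply this to $\mathrm{Id}+\theta Q$ for a small $\theta>0$. It follows that the eigenvalues $\nu_1,\dots,\nu_D$ of $\mathrm{Id}-Q$, listed with multiplicity, satisfy
\[
\operatorname{Re}\nu_j\ge1,\qquad|\nu_j|\le\frac{\operatorname{Re}\nu_j}{\sin(\pi/D)}\le D\operatorname{Re}\nu_j .
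\]

Fix a state $s$ and a vector $g$ with entries of modulus at most $1$. Put $u(t)=(e^{tQ}g)(s)$ and $f(t)=e^{-t}u(t)$. Then $|u|\le1$, so $f$ has norm at most $1$ in $L^2(0,\infty)$. Its Laplace transform is $\hat f(z)=(((z+1)\mathrm{Id}-Q)^{-1}g)(s)$. This lies in the $D$-dimensional space of functions $P(z)/\prod_j(z+\nu_j)$ with $\deg P<D$. That space contains the classical Takenaka--Malmquist functions
\[
\phi_j(z)=\frac{\sqrt{2\operatorname{Re}\nu_j}}{z+\nu_j}\prod_{l<j}\frac{z-\overline{\nu_l}}{z+\nu_l},\qquad j=1,\dots,D .
\]
They are orthonormal on the imaginary axis with the measure $|dz|/2\pi$. Indeed, the product has modulus $1$ there, which gives norm $1$. For $j<j'$, the function $\phi_{j'}\overline{\phi_j}$ on the axis extends to a rational function that has no pole in the right half-plane and is $O(|z|^{-2})$, so its integral vanishes. Hence $\hat f=\sum_ja_j\phi_j$, and $\sum_j|a_j|^2\le1$ by Plancherel's theorem.

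On the imaginary axis, $|z-\overline{\nu_l}|=|z+\nu_l|\ge\operatorname{Re}\nu_l$. Thus $|z|\le|z+\nu_l|+|\nu_l|\le(D+1)|z+\nu_l|$. Taking the logarithmic derivative of $\phi_j$ gives
\[
|z\phi_j'(z)|\le(2D-1)(D+1)|\phi_j(z)|\le3D^2|\phi_j(z)| .
\]
Therefore $z\hat f'(z)$ has $L^2$ norm at most $3D^2\sum_j|a_j|\le3D^{5/2}$.

The Laplace transform of $tf'(t)$ is $-\hat f(z)-z\hat f'(z)$. By Plancherel's theorem again, $tf'(t)$ has norm at most $4D^3$ in $L^2(0,\infty)$. Since $u'=e^t(f+f')$, the function $u'$ has norm $O(D^3)$ in $L^2(1/2,3/2)$. The Cauchy--Schwarz inequality now gives $|u(t)-u(1)|\le O(D^3)|t-1|^{1/2}$ for $|t-1|\le1/2$. For all other $t\ge0$, the same bound follows from $|u|\le1$. Maximizing over $s$ and $g$ proves~\eqref{eq:holder}. \qed

\end{document}
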